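\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Superposition Coding for Classical-Quantum Broadcast Channels by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the superposition coding theorem of Yard, Hayden and Devetak for memoryless broadcast channels with a finite classical input alphabet and two finite-dimensional quantum outputs. We begin by building a code greedily, enlarging a decoding subspace each time a codeword is added and keeping track only of dimensions. We then apply the law of large numbers to obtain the whole superposition coding region, with a common message, two personal messages and vanishing maximal error probability. Each receiver makes a single projective measurement. The proof uses no earlier coding theorem, gentle measurement lemma, square-root measurement or expurgation.
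\end{abstract}

\IEEEPARstart{S}{uperposition} coding was proposed by Cover \cite{cover} as a way for one sender, Alice, to reach two receivers, Bob and Charlie, over a classical broadcast channel $p(y,z|x)$. The codewords are grouped into clouds. Charlie, observing $Z$, identifies only the cloud, while Bob, observing $Y$, also identifies the codeword within it. This conveys a common message at rate $R$ and personal messages at rates $R_B$ and $R_C$ whenever
\begin{align}
R_B &\leq I(X;Y|T) \nonumber\\
R+R_C &\leq I(T;Z) \label{classical}\\
R+R_B+R_C &\leq I(X;Y) \nonumber
\end{align}
for some distribution $p(t,x)$. The method is optimal for degraded channels, by work of Bergmans \cite{bergmans} and Gallager \cite{gallager}, and for all channels when $R_C=0$, by work of K\"orner and Marton \cite{km}.

Yard, Hayden and Devetak \cite[Theorem~1]{yhd} extended (\ref{classical}) to channels with quantum outputs. Their argument layers two versions of the Holevo-Schumacher-Westmoreland (HSW) theorem \cite{holevo,sw}, and uses the gentle measurement lemma \cite{winter} to let Bob decode one layer after the other. Savov and Wilde \cite{savov} pointed out that for a fixed $p(t,x)$, this covers only the part of the region in which Bob can decode the first layer by itself. They obtained the whole region with a simultaneous decoder, and theirs is the simplest earlier proof that we know. It forms a square-root measurement from products of five typical projectors, and analyzes it with the Hayashi-Nagaoka inequality \cite{hn} and the gentle measurement lemma. Later methods, which reach larger regions, rely on polar codes \cite{hirche}, tilted subspaces \cite{sen} or nested pinching maps \cite{salek}.

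Our proof descends instead from the maximal code argument of Feinstein \cite{feinstein}, which is also a standard tool for classical networks \cite{ck}. Winter \cite{winter} adapted it to quantum channels with one receiver and remarked that the decoder can be taken to be projective. Farkas \cite{farkas} proved the HSW theorem by applying the Gram-Schmidt process to typical subspaces and bounding the dimension of their span. We use this kind of decoder. The observation we add is that it handles both layers of a superposition code at once. The subspace that Bob has already assigned to other codewords is an \emph{orthogonal} sum of a part due to earlier clouds and a part due to the current cloud, and each part can be controlled by its dimension alone.

After fixing notation in Section~\ref{sec:prelim}, we state the theorem in Section~\ref{sec:super} and prove it from first principles in Section~\ref{sec:proof}. We finish in Section~\ref{sec:compare} by comparing the argument with earlier ones. The outer bounds and entanglement generation results of \cite{yhd} are not treated here.

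\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and states}
All alphabets are finite, all Hilbert spaces are finite dimensional, and logarithms are to base two. A \emph{classical-quantum (cq) broadcast channel} $W^{\CX\to BC}$ assigns to each letter $x\in\CX$ a density matrix $\rho_x^{BC}$, with marginals $\rho_x^B$ for Bob and $\rho_x^C$ for Charlie. Used $n$ times, it maps $x^n=x_1\cdots x_n$ to $\rho_{x^n}=\bigotimes_i\rho_{x_i}$. The same product notation applies to any family of states.

Let $(T,X)$ be random variables with distribution $p(t,x)$ on $\CT\times\CX$, where we discard any $t$ with $p(t)=0$. They determine the state
\begin{equation}
\sigma^{TXBC}=\bigoplus_{t,x}p(t,x)\rho_x^{BC}, \label{state}
\end{equation}
whose blocks are labeled by the classical systems $T$ and $X$. We write
\[\tau_t^{BC}=\sum_x p(x|t)\rho_x^{BC}\]
for the average output given $T=t$. The overall average output is $\E\rho_X^{BC}=\sigma^{BC}$.

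\subsection{Information quantities}
The von Neumann entropy is $H(\rho)=-\tr\rho\log\rho$. In the state (\ref{state}) we have $H(B)=H(\sigma^B)$ and
\[H(B|T)=\E H(\tau_T^B),\qquad H(B|X)=\E H(\rho_X^B),\]
and likewise for $C$. Since $H(B|TX)=H(B|X)$, the three mutual informations that we need are
\begin{align}
I(X;B|T)&=H(B|T)-H(B|X) \nonumber\\
I(T;C)&=H(C)-H(C|T) \label{info}\\
I(X;B)&=H(B)-H(B|X). \nonumber
\end{align}

\subsection{Projectors and their ranks}
Projectors are always self-adjoint. For projectors $L$ and $P$, let $L\vee P$ be the projector onto the span of their ranges. Because $L\vee P\geq L$, the difference $\Pi=(L\vee P)-L$ is a projector orthogonal to $L$. We call it the \emph{increment of $P$ over $L$}. It satisfies
\begin{equation}
\rank\Pi\leq\rank P,\qquad \I-\Pi\leq\I-P+L. \label{increment}
\end{equation}
The first inequality holds because $\rank(L\vee P)\leq\rank L+\rank P$, and the second is a rearrangement of $P\leq L\vee P$.

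For a density matrix $\rho$ and a real number $r\geq0$, define
\[w_r(\rho)=\max\{\tr\rho P: P\text{ a projector},\ \rank P\leq r\}.\]
This is the largest weight that $\rho$ gives to a subspace of dimension at most $r$, familiar as a Ky Fan norm. It is nondecreasing in $r$.

\section{Greedy superposition codes for classical-quantum channels}\label{sec:super}
We use the definitions of \cite{yhd}. Alice has a common message $m$, a message $k$ for Bob and a message $\ell$ for Charlie, taking $\lfloor2^{nR}\rfloor$, $\lfloor2^{nR_B}\rfloor$ and $\lfloor2^{nR_C}\rfloor$ values respectively. Codewords $x^n(m,k,\ell)\in\CX^n$, together with POVMs $\{\Lambda_{mk}\}$ on $B^n$ and $\{\Lambda'_{m\ell}\}$ on $C^n$, form an $(R,R_B,R_C,n,\epsilon)$ \emph{code} if every message triple satisfies
\[\tr\rho_{x^n(m,k,\ell)}(\Lambda_{mk}\otimes\Lambda'_{m\ell})\geq1-\epsilon.\]
When such codes exist with $\epsilon\to0$ as $n\to\infty$, the rates are called \emph{achievable}. The closure of the set of achievable triples is the \emph{capacity region} $\CC(W)$. We abbreviate $a_+=\max\{a,0\}$.

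\begin{theo}\label{theo:main}
Let $W^{\CX\to BC}$ be a cq broadcast channel with finite input alphabet and finite-dimensional outputs, and let $p(t,x)$ be a distribution on $\CT\times\CX$, where $\CT$ is any finite set. Then $\CC(W)$ contains every triple of nonnegative rates with
\begin{align}
R_B &\leq I(X;B|T) \nonumber\\
R+R_C &\leq I(T;C) \label{region}\\
R+R_B+R_C &\leq I(X;B) \nonumber
\end{align}
in the state (\ref{state}). More precisely, for every $\delta>0$ the triple
\begin{equation}
\big((R-2\delta)_+,\,(R_B-2\delta)_+,\,(R_C-2\delta)_+\big) \label{backoff}
\end{equation}
is achievable with projective measurements on $B^n$ and $C^n$.
\end{theo}

This contains Theorem~1 of \cite{yhd}, where the boundary of (\ref{region}) is likewise reached as a limit. The statement there also assumes $|\CT|\leq\min\{|\CX|,|B|^2+|C|^2-1\}$. We do not need that assumption, nor do we study how it affects the union of the regions (\ref{region}).

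\subsection{Coding theorem}\label{sec:proof}
The proof has two ingredients. The first is a code for a single use of the channel, with $J$ clouds of $K$ codewords each. Bob spends at most $b$ dimensions on each codeword, and Charlie spends at most $c$ dimensions on each cloud.

\begin{prop}[Greedy code]\label{prop:greedy}
Let $W^{\CX\to BC}$ and $p(t,x)$ be given, along with positive integers $J,K$ and real numbers $b,c\geq0$. Set
\begin{align}
\epsilon={}&\big[1-\E w_b(\rho_X^B)\big]+w_{(J-1)Kb}(\sigma^B) \nonumber\\
&+\big[1-\E w_c(\tau_T^C)\big]+w_{(J-1)c}(\sigma^C) \nonumber\\
&+\E w_{(K-1)b}(\tau_T^B). \label{eps}
\end{align}
Then there are letters $x(j,k)$, mutually orthogonal projectors $\Pi_{jk}$ on $B$ and mutually orthogonal projectors $\Pi'_j$ on $C$ such that for all $1\leq j\leq J$ and $1\leq k\leq K$,
\[\tr\rho^{BC}_{x(j,k)}(\Pi_{jk}\otimes\Pi'_j)\geq1-\epsilon.\]
\end{prop}

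\noindent\emph{Proof.}
For each $x$ let $P_x$ be a projector attaining $w_b(\rho_x^B)$, and for each $t$ let $Q_t$ be a projector attaining $w_c(\tau_t^C)$. We build the clouds in order, keeping $\rank\Pi_{jk}\leq b$ and $\rank\Pi'_j\leq c$.

Suppose that the first $j-1$ clouds are complete. The projectors
\[L=\sum_{i<j}\sum_{k=1}^K\Pi_{ik},\qquad L'=\sum_{i<j}\Pi'_i\]
have ranks at most $(J-1)Kb$ and $(J-1)c$. Define
\[f(t,x)=\tr\rho_x^B(\I-P_x+L)+\tr\rho_x^C(\I-Q_t+L').\]
Its mean is
\begin{align*}
\E f(T,X)={}&\big[1-\E w_b(\rho_X^B)\big]+\tr\sigma^BL\\
&+\big[1-\E w_c(\tau_T^C)\big]+\tr\sigma^CL',
\end{align*}
which is at most the sum of the first four terms of (\ref{eps}). Hence there is a $t$ with
\begin{equation}
\sum_xp(x|t)f(t,x)+w_{(K-1)b}(\tau_t^B)\leq\epsilon. \label{center}
\end{equation}
Fix this $t$ as the center of cloud $j$, and let $\Pi'_j$ be the increment of $Q_t$ over $L'$.

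Now suppose that the first $k-1$ codewords of this cloud have been chosen. The projector $D=\sum_{i<k}\Pi_{ji}$ has rank at most $(K-1)b$, so
\[\sum_xp(x|t)\tr\rho_x^BD=\tr\tau_t^BD\leq w_{(K-1)b}(\tau_t^B).\]
By (\ref{center}), there is therefore an $x$ with
\begin{equation}
f(t,x)+\tr\rho_x^BD\leq\epsilon. \label{word}
\end{equation}
Set $x(j,k)=x$, and let $\Pi_{jk}$ be the increment of $P_x$ over the projector $L+D$.

Each new projector is orthogonal to all earlier ones on the same system, and has the required rank by (\ref{increment}). Using $(\I-\Pi_{jk})\otimes(\I-\Pi'_j)\geq0$, then (\ref{increment}), and finally (\ref{word}), we get
\begin{align*}
&1-\tr\rho_x^{BC}(\Pi_{jk}\otimes\Pi'_j)\\
&\quad\leq\tr\rho_x^B(\I-\Pi_{jk})+\tr\rho_x^C(\I-\Pi'_j)\\
&\quad\leq\tr\rho_x^B(\I-P_x+L+D)+\tr\rho_x^C(\I-Q_t+L')\\
&\quad=f(t,x)+\tr\rho_x^BD\leq\epsilon.
\end{align*}
Later steps change neither this codeword nor its projectors, so the bound holds in the finished code. \qed

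\vspace{.1in}
The second ingredient is the usual statement that entropy measures the dimension needed to hold a product state \cite{schumacher,winter}. We include its proof.

\begin{lem}[Typical dimension]\label{lem:typical}
Let $\{q(u),\omega_u\}$ be a finite ensemble of density matrices, let $h=\sum_uq(u)H(\omega_u)$, and let $U^n$ be i.i.d.\ with distribution $q$. For every $\delta>0$, as $n\to\infty$,
\begin{align}
\E w_{2^{n(h+\delta)}}(\omega_{U^n})&\to1, \label{large}\\
\E w_{2^{n(h-\delta)}}(\omega_{U^n})&\to0. \label{small}
\end{align}
\end{lem}

\noindent\emph{Proof.}
Given a density matrix $\omega$ and $s>0$, let $S$ be the spectral projector of $\omega$ for the eigenvalues that are at least $s$. Then $\rank S\leq1/s$ and $\omega\leq\omega S+s\I$. Since $\omega S\geq0$, it follows that
\begin{equation}
w_{1/s}(\omega)\geq\tr\omega S,\qquad w_r(\omega)\leq\tr\omega S+rs. \label{threshold}
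\end{equation}
List the eigenvalues of $\omega_u$ as $\lambda(y|u)$, and let the pairs $(U_i,Y_i)$ be i.i.d.\ with distribution $q(u)\lambda(y|u)$. The eigenvalues of $\omega_{u^n}$ are the products $\prod_i\lambda(y_i|u_i)$, so for $\omega=\omega_{U^n}$ and $s=2^{-n\gamma}$,
\[\E\tr\omega S=\Pr\Big\{-\frac1n\sum_{i=1}^n\log\lambda(Y_i|U_i)\leq\gamma\Big\}.\]
By the law of large numbers, this tends to $1$ if $\gamma>h$ and to $0$ if $\gamma<h$. The first bound in (\ref{threshold}) with $\gamma=h+\delta$ gives (\ref{large}). The second, with $\gamma=h-\delta/2$ and $r=2^{n(h-\delta)}$, gives (\ref{small}). \qed

\vspace{.1in}
\noindent{\bf Proof of Theorem~\ref{theo:main}} (Achievability).
We apply Proposition~\ref{prop:greedy} to $n$ uses of $W$ with the distribution $\prod_ip(t_i,x_i)$. The states appearing in (\ref{eps}) are then the product states $\rho^B_{X^n}$, $\tau^B_{T^n}$, $\tau^C_{T^n}$, $(\sigma^B)^{\otimes n}$ and $(\sigma^C)^{\otimes n}$. Choose
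\begin{gather*}
J=\lfloor2^{n(R-2\delta)_+}\rfloor\lfloor2^{n(R_C-2\delta)_+}\rfloor,\quad
K=\lfloor2^{n(R_B-2\delta)_+}\rfloor,\\
b=2^{n(H(B|X)+\delta)},\qquad c=2^{n(H(C|T)+\delta)}.
\end{gather*}
The two bracketed terms of (\ref{eps}) tend to zero by (\ref{large}).

Either $J=1$ or $J\leq2^{n(R+R_C-2\delta)}$. Similarly, either $K=1$ or $K\leq2^{n(R_B-2\delta)}$, and in both cases $K\leq2^{nR_B}$. In view of (\ref{info}), the three inequalities of (\ref{region}) thus give, in order,
\begin{align*}
(K-1)b&\leq2^{n(H(B|T)-\delta)}\\
(J-1)c&\leq2^{n(H(C)-\delta)}\\
(J-1)Kb&\leq2^{n(H(B)-\delta)}.
\end{align*}
So the other three terms of (\ref{eps}) tend to zero by (\ref{small}), applied to the ensemble $\{p(t),\tau_t^B\}$ and to the single states $\sigma^C$ and $\sigma^B$. Hence $\epsilon\to0$.

Finally, label the clouds by the pairs $j=(m,\ell)$. Alice sends the $k$th codeword of cloud $(m,\ell)$, and the receivers use
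\[\Lambda_{mk}=\sum_\ell\Pi_{(m,\ell)k},\qquad\Lambda'_{m\ell}=\Pi'_{(m,\ell)},\]
each adding the projector onto the unused part of his space to an arbitrary outcome. These are projective measurements with $\Lambda_{mk}\otimes\Lambda'_{m\ell}\geq\Pi_{jk}\otimes\Pi'_j$. The resulting code has the rates (\ref{backoff}) and error at most $\epsilon$ for every message triple. Letting $\delta\to0$ shows that $(R,R_B,R_C)\in\CC(W)$. \qed

\subsection{Relation to other decoders}\label{sec:compare}
Bob must reject two kinds of competing codewords, those in other clouds and those in the correct cloud. The natural tests for the two tasks need not commute, and earlier proofs work to combine them. The tests are performed in succession in \cite{yhd}, multiplied together in \cite{savov}, tilted into a larger space in \cite{sen}, and made to commute by pinching in \cite{salek}. Cheng's trace inequality \cite{cheng} can replace the Hayashi-Nagaoka inequality in such arguments, but one must still show that a single test rejects both kinds of competitor. For multiple access channels, Wilde \cite{wilde} has recently carried out this step by combining Cheng's inequality with tilting.

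In Proposition~\ref{prop:greedy} the two kinds of competitor appear as $L$ and $D$, and their contributions add because $\tr\rho(L+D)=\tr\rho L+\tr\rho D$. It matters that $D$ is a sum of increments, rather than the projector onto the span of the original subspaces of the current cloud, because spans obey no union bound. For example, the state $|1\rangle$ has weights $0$ and $\sin^2\theta$ on the lines through $|0\rangle$ and $\cos\theta|0\rangle+\sin\theta|1\rangle$, but for small $\theta>0$ it has weight $1$ on their span. Passing to increments may move a subspace very far. This does no harm, since it cannot raise the rank, and (\ref{center}) protects the cloud against \emph{every} projector of rank at most $(K-1)b$.

The increment itself is not new. It is the support projector of $(\I-L)P(\I-L)$, which is the decoder in Remark~11 of \cite{winter}, analyzed there by gentle measurement. Farkas \cite{farkas} takes increments after first projecting into the typical subspace of the average output. Gram-Schmidt measurements have also been used to test multiple quantum hypotheses \cite{ns,li}. Here (\ref{increment}) takes the place of both the gentle measurement step and the preliminary projection. We are not aware of an earlier use of this decoder for superposition coding.

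The bound (\ref{eps}) depends only on the spectra of the individual states and of their averages. That suffices for the region (\ref{region}), but we make no claim that it gives the best error exponents or finite blocklength rates. Nor does the argument as given reach the larger regions of Marton type obtained in \cite{hirche,sen,salek}.

\end{document}
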